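# An asymptotically sharp lower bound for fixed-step Uzawa schemes in terms of the accepted step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao and Yuan accelerated the Uzawa method using a step size test that needs neither function values nor the strong convexity modulus. After $N$ accepted steps of size $\beta$, their dual residual is at most $2R^2/(\beta(N+1)^2)$, where $R$ is the initial distance to an optimal multiplier. We show that, when the dimension is unrestricted, no fixed-step scheme relying on this test has an asymptotically smaller constant. A fixed-step scheme prescribes its coefficients and its tested steps in advance, but it may use unlimited memory and any finite number of additional subproblem solves. For arbitrary accepted step sizes $\beta_k$, the best guarantee of such schemes is $2R^2/(\sum_k\sqrt{\beta_k})^2$ up to a factor of at most four, and this factor tends to one when each $\sqrt{\beta_k}$ is small relative to the sum. The same bounds hold for the classical sufficient decrease test. The proof reads a convergence certificate as a random walk and bounds a total variation distance.

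## 1. Introduction

This paper concerns the model
$$\min\{f(x):\ Ax=b,\ x\in\mathcal X\},\tag{1.1}$$
in which $f$ is strongly convex with an unknown modulus and $\mathcal X$ is closed and convex. Its Lagrangian $\mathcal L(x,\lambda)=f(x)+\lambda^\top(Ax-b)$ is assumed to have a saddle point $(x^*,\lambda^*)$. Write
$$x(\lambda)=\arg\min_{x\in\mathcal X}\mathcal L(x,\lambda),\qquad G(\lambda)=\mathcal L(x(\lambda),\lambda),\qquad \xi(\lambda)=G(\lambda^*)-G(\lambda).$$
We call $\xi$ the dual residual, and put $R=\|\lambda^0-\lambda^*\|$ for an initial multiplier $\lambda^0$.

A step of the Uzawa method [1] has the form
$$\tilde\lambda=\lambda+\beta(Ax(\lambda)-b).\tag{1.2}$$
Since no safe value of $\beta$ is known beforehand, Tao and Yuan [12] accept this step when
$$\beta\,\big|(\lambda-\tilde\lambda)^\top A(x(\lambda)-x(\tilde\lambda))\big|\le\tfrac12\|\lambda-\tilde\lambda\|^2.\tag{1.3}$$
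They combine accepted steps with the extrapolations of Nesterov [8] and Tseng [14]. For nonincreasing step sizes bounded below by $\beta_{\min}$, they obtain
$$\xi(\tilde\lambda^N)\le\frac{2R^2}{\beta_{\min}(N+1)^2}.\tag{1.4}$$

There are two reasons to expect that a better extrapolation could improve (1.4). First, when a Lipschitz constant $L$ of $\nabla G$ is known, the optimized gradient method [4, 6] reduces Nesterov's bound from about $2LR^2/N^2$ to about $LR^2/N^2$. Second, each test computes $x(\tilde\lambda)$, and the accelerated methods of [12] do not use this vector in their extrapolation.

Existing lower bounds leave both possibilities open. Drori [3] proved that the optimized gradient method is minimax optimal for given $L$. Every step of size $\beta$ passes (1.3) when $L=1/(2\beta)$, so his result gives a lower bound of about $R^2/(2\beta N^2)$ if one gradient per iteration enters the recursion. It gives $R^2/(8\beta N^2)$ if both gradients do. These values are 4 and 16 times smaller than (1.4). Park and Ryu [10] studied optimality relative to a selected list of inequalities, and showed that Nesterov's method is optimal for the list used in its usual analysis. This does not exclude a better method whose analysis uses other consequences of convexity and (1.3). Smaller constants are indeed available with different tests; see [7, 9, 10].

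Our purpose is to close this gap for fixed-step schemes, whose coefficients and tested steps are prescribed in advance (Definition 2.1). Given $\beta_1,\dots,\beta_N>0$, let $\tau^*R^2$ be the best bound on the dual residual that such a scheme can guarantee, in all dimensions, whenever its $N$ tested steps of these sizes are accepted. Put
$$S=\sum_{k=1}^N\sqrt{\beta_k},\qquad \Delta=\min\Big\{S,\ 8\sqrt{\beta_{\max}}\,\ln\Big(1+\frac{S}{4\sqrt{\beta_{\max}}}\Big)\Big\}.\tag{1.5}$$
We prove that
$$\frac{2}{(S+\Delta)^2}\le\tau^*\le\frac{2}{S^2}.\tag{1.6}$$
The upper bound is essentially known [11, 12], and the lower bound is our contribution. It holds however many untested subproblem solves the scheme makes. In particular, for constant step sizes no fixed-step scheme improves on (1.4) by more than $O(\log N)$ accepted steps.

The proof uses the performance estimation framework [4, 13]. The closest argument is that of Grimmer, Jo and Park [5], who obtain lower bounds for all fixed-step methods with known $L$ from a triangular factorization of the multiplier matrix. Our vectors $v^j$ and weights $p_j$ in Section 5 are a probabilistic form of that device. In [5], smoothness supplies a quadratic term for every pair of points. Here we have only convexity and $N$ tests, and the tests carry arbitrary multipliers of their own. The new steps are to insert these multipliers into the matrix as two-way edges and to prove a total variation estimate across each such edge (Lemma 5.2).

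Section 2 defines the schemes, and Section 3 proves the upper bound. Section 4 shows that a scheme has either a hard problem or a convergence certificate. Section 5 develops the random walk estimates, which are used in Section 6 to prove the lower bound. Section 7 lists some open questions.

## 2. Preliminaries

The function $F=-G$ is convex and has the Lipschitz continuous gradient $\nabla F(\lambda)=b-Ax(\lambda)$; see [12, Lemma 2.1]. We begin by expressing the test in terms of $F$.

**Lemma 2.1.** *Let $\tilde\lambda$ be given by (1.2), and let $u=\nabla F(\lambda)$ and $\tilde u=\nabla F(\tilde\lambda)$. Then (1.3) is equivalent to $u^\top(\tilde u-\frac12u)\ge0$, and it implies*
$$F(\tilde\lambda)\le F(\lambda)-\frac\beta2\|u\|^2.\tag{2.1}$$

*Proof.* We have $\lambda-\tilde\lambda=\beta u$, and $u^\top(u-\tilde u)\ge0$ by monotonicity. Thus (1.3) reads $u^\top(u-\tilde u)\le\frac12\|u\|^2$. Convexity gives $F(\tilde\lambda)\le F(\lambda)-\beta\tilde u^\top u$, and (2.1) follows. □

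Inequality (2.1) is the sufficient decrease test of [2, 8].

**Definition 2.1.** A *fixed-step scheme with step sizes* $\beta_1,\dots,\beta_N>0$ consists of a strictly lower triangular matrix $W\in\mathbb R^{n\times n}$, where $n$ is arbitrary, and $N$ pairs of indices $(y_k,\tilde y_k)$. Row $\tilde y_k$ of $W$ is required to equal row $y_k$ with $\beta_k$ added in column $y_k$. The scheme generates
$$\mu^q=\lambda^0+\sum_{j<q}W_{qj}\,(Ax(\mu^j)-b),\qquad q=1,\dots,n.\tag{2.2}$$
Thus $y_k<\tilde y_k$, and $\mu^{\tilde y_k}$ is the Uzawa step of size $\beta_k$ from $\mu^{y_k}$. A run is *accepted* if these $N$ steps satisfy (1.3).

We define $\tau^*=\tau^*(\beta_1,\dots,\beta_N)$ as the infimum of all $\tau$ for which some such scheme satisfies $\min_q\xi(\mu^q)\le\tau R^2$ on every accepted run, for every problem (1.1) and every $\lambda^0$.

*Remark* 2.1. Once their step sizes are given, all the algorithms of [12], applied to (1.1), are fixed-step schemes. So are methods with any prescribed momentum, averaging or restarts, and methods that reuse $Ax(\tilde\lambda)-b$ with prescribed coefficients. An output formed as in (2.2) is included by listing it among the $\mu^q$.

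*Remark* 2.2. We may and will assume that the rows of $W$ are distinct. If rows $i<i'$ agree, then $\mu^i=\mu^{i'}$ on every run. Add column $i'$ to column $i$, delete row and column $i'$, and replace $i'$ by $i$ in the pairs. This gives a smaller scheme with the same multipliers and the same tested steps.

## 3. An accelerated Uzawa method with the worst-case bound $2R^2/S^2$

The following method is Algorithm 2 of [12], with its weights adjusted to the step sizes as in [11].

> **Algorithm 1: An accelerated Uzawa method for given step sizes**
>
> **Step 0.** Set $\tilde\lambda^0=\zeta^0=\lambda^0$ and $T_0=0$.
>
> **Step $k$.** Let $\alpha_k>0$ solve $\alpha_k^2=\beta_k(T_{k-1}+\alpha_k)$, put $T_k=T_{k-1}+\alpha_k$, and compute
> $$\begin{aligned}\lambda^{k-1}&=(T_{k-1}\tilde\lambda^{k-1}+\alpha_k\zeta^{k-1})/T_k,\\ \tilde\lambda^k&=\lambda^{k-1}+\beta_k(Ax(\lambda^{k-1})-b),\\ \zeta^k&=\zeta^{k-1}+\alpha_k(Ax(\lambda^{k-1})-b).\end{aligned}$$
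> Apply the test to the step from $\lambda^{k-1}$ to $\tilde\lambda^k$.

This is a fixed-step scheme with $n=2N$. We include its standard analysis for completeness.

**Theorem 3.1.** *If the first $N$ steps of Algorithm 1 satisfy (1.3), or only (2.1), then*
$$\xi(\tilde\lambda^N)\le\frac{R^2}{2T_N}\le\frac{2R^2}{S^2}.$$

*Proof.* Let $u=\nabla F(\lambda^{k-1})$. Convexity and the definition of $\lambda^{k-1}$ give
$$T_k\xi(\lambda^{k-1})\le T_{k-1}\xi(\tilde\lambda^{k-1})+\alpha_ku^\top(\zeta^{k-1}-\lambda^*).$$
By (2.1), $T_k\xi(\tilde\lambda^k)\le T_k\xi(\lambda^{k-1})-\frac12\alpha_k^2\|u\|^2$. Hence $T_k\xi(\tilde\lambda^k)+\frac12\|\zeta^k-\lambda^*\|^2$ is nonincreasing, which proves the first inequality. The second follows from
$$\sqrt{T_k}-\sqrt{T_{k-1}}=\frac{\alpha_k}{\sqrt{T_k}+\sqrt{T_{k-1}}}\ge\frac{\sqrt{\beta_k}}2.\qquad\square$$

## 4. Hard problems and convergence certificates

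Fix a scheme and a number $\tau>0$, and let $\mathcal V=\{*,1,\dots,n\}$. Our unknowns are vectors $z_*,u_1,\dots,u_n\in\mathbb R^{n+1}$ and numbers $F_i$, $i\in\mathcal V$. We always put
$$u_*=0,\qquad z_q=-\sum_{j<q}W_{qj}u_j\quad(1\le q\le n).\tag{4.1}$$
Consider the system
$$F_q-F_i-u_i^\top(z_q-z_i)>0\qquad(i,q\in\mathcal V,\ i\ne q),\tag{4.2a}$$
$$\beta_k\,u_{y_k}^\top\big(u_{\tilde y_k}-\tfrac12u_{y_k}\big)>0\qquad(1\le k\le N),\tag{4.2b}$$
$$F_q-F_*-\tau\|z_*\|^2>0\qquad(1\le q\le n).\tag{4.2c}$$

**Lemma 4.1.** *If (4.2) has a solution, then there is a problem (1.1) with $n+1$ variables, $n+1$ constraints and a unique saddle point on which the run from $\lambda^0=0$ is accepted and $\xi(\mu^q)>\tau R^2$ for every $q$.*

*Proof.* Take $\mathcal X=\mathbb R^{n+1}$, let $A$ be minus the identity, let $b=0$, and define
$$f(x)=\max_{i\in\mathcal V}\Big\{z_i^\top x-F_i+\frac\sigma2\|x-u_i\|^2\Big\}.$$
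This function is strongly convex with modulus $\sigma$. For small $\sigma>0$, (4.2a) shows that the maximum at $x=u_i$ is attained only by the term with index $i$. So $f$ is differentiable at $u_i$ with gradient $z_i$. It follows that $x(z_i)=u_i$ and $G(z_i)=-F_i$, and that $(0,z_*)$ is the only saddle point.

By (4.1) and induction, $\mu^q=z_q$ for all $q$. The run is accepted by (4.2b) and Lemma 2.1, and (4.2c) gives the bound. □

**Lemma 4.2.** *The system (4.2a)–(4.2b) has a solution.*

*Proof.* Let $\eta=1/(8\beta_{\max})$, choose $z_*\ne0$, and start with $\Phi(z)=\eta\|z-z_*\|^2$. We modify $\Phi$ for $q=1,\dots,n$ in turn.

Suppose that $u_j=\nabla\Phi(z_j)$ for $j<q$ and that $z_*,u_1,\dots,u_{q-1}$ are linearly independent. Since the rows of $W$ are distinct, $z_q$ differs from $z_*,z_1,\dots,z_{q-1}$. Add to $\Phi$ a smooth function whose support avoids these points and whose Hessian has norm at most $\eta/n$, so that $u_q:=\nabla\Phi(z_q)$ lies outside the span of $z_*,u_1,\dots,u_{q-1}$. A sufficiently small linear function times a cutoff around $z_q$ will do.

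The eigenvalues of the final Hessian lie in $[\eta,3\eta]$. With $F_i=\Phi(z_i)$, strict convexity gives (4.2a). Moreover,
$$u_{y_k}^\top(u_{y_k}-u_{\tilde y_k})\le3\eta\beta_k\|u_{y_k}\|^2<\tfrac12\|u_{y_k}\|^2,$$
which is (4.2b). □

Call a nonnegative matrix $(M_{iq})_{i,q\in\mathcal V}$ with zero diagonal *balanced* if $\sum_iM_{iq}=\sum_iM_{qi}$ for every $q$.

**Lemma 4.3.** *If (4.2) has no solution, then there are a balanced matrix $M^0$ with $\sum_qM^0_{*q}\ge1$ and numbers $\gamma_k\ge0$ such that*
$$\sum_{i,q\in\mathcal V}M^0_{iq}\,u_i(z_i-z_q)+\sum_{k=1}^N\beta_k\gamma_k\,u_{y_k}\big(u_{\tilde y_k}-\tfrac12u_{y_k}\big)\le\tau z_*^2\tag{4.3}$$
*for all real numbers $z_*,u_1,\dots,u_n$, with the convention (4.1).*

*Proof.* The left sides of (4.2) are linear in the $F_i$ and the Gram matrix of $z_*,u_1,\dots,u_n$. This matrix ranges over the whole positive semidefinite cone. The vectors of left sides therefore form a convex cone, which by assumption misses the open positive orthant. By separation, some nontrivial nonnegative combination of the left sides is nonpositive for all values of the unknowns.

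Let its coefficients be $M'_{iq}$, $\gamma_k$ and $\omega_q$ for (4.2a), (4.2b) and (4.2c), respectively. Lemma 4.2 excludes $\omega=0$, so we normalize $\sum_q\omega_q=1$. Obtain $M^0$ from $M'$ by adding $\omega_q$ to each entry $(*,q)$. The coefficient of each free variable $F_i$ must vanish, which says that $M^0$ is balanced. Since $u_*=0$, the remaining terms give (4.3) when all the vectors lie on one line through the origin. □

## 5. Estimates for random walks on a balanced matrix

### 5.1. An inequality for paths in the plane

We first prove an elementary lemma. Its constant $\frac12$ determines the leading constant of our lower bound.

**Lemma 5.1.** *Let $a,c>0$, and let $(U_j,V_j)$, $1\le j\le n+1$, be points of $[0,1]^2$ starting at $(1,1)$ and ending at $(0,0)$. Suppose that $V_j/(U_j+a)$ and $U_j/(V_j+c)$ are nonincreasing in $j$. Then $D_j=U_j-V_j$ satisfies*
$$\sum_{j=1}^n(D_j-D_{j+1})_+\le\tfrac12\sqrt{a+c}.$$

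*Proof.* Since $D_1=D_{n+1}=0$, exchanging $(U,a)$ with $(V,c)$ does not change the sum. We may therefore assume $a\le c$. Put $s=a+c$.

Join consecutive points by segments, and use the coordinates $\rho=V/(U+a)$ and $t=U/(V+c)$. They are linear-fractional on each segment, so both are nonincreasing along the whole path. In particular, $0\le\rho<1$, and $t$ decreases from $t_1=1/(1+c)$ to $0$. In these coordinates,
$$D=U-V=\frac{ct(1-\rho)-a\rho(1-t)}{1-\rho t},\qquad \frac{\partial D}{\partial\rho}=-\frac{(1-t)(a+ct)}{(1-\rho t)^2}\le0.$$
With $w=(1-\rho)/(1-\rho t)\in[0,1]$, we also have
$$\frac{\partial D}{\partial t}=\frac{(1-\rho)(c+a\rho)}{(1-\rho t)^2}=\frac{w\,\big(s-w(a+ct)\big)}{1-t}.$$
Let $t_0=(c-a)/(2c)$, so that $a+ct_0=s/2$. Maximizing over $w\in[0,1]$ gives $\partial D/\partial t\le\varphi(t)$, where
$$\varphi(t)=c\quad(t\le t_0),\qquad \varphi(t)=\frac{s^2}{4(1-t)(a+ct)}\quad(t>t_0).$$
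On each segment, the decrease of $D$ is thus at most the integral of $\varphi$ over the corresponding range of $t$. So the sum is at most $\Psi=\int_0^{t_1}\varphi(t)\,dt$.

If $t_1\le t_0$, then $\Psi=c/(1+c)\le\frac12\sqrt c\le\frac12\sqrt s$.

If $t_1>t_0$, we use the antiderivative $\frac s4\ln\frac{a+ct}{1-t}$ on $[t_0,t_1]$ and obtain
$$2\Psi=c-a+s\,l,\qquad l=\tfrac12\ln\frac{s+ac}{c^2}>0.$$
Put $\theta=a/c\in(0,1]$. Then $s/c^2=e^{2l}-\theta$, so the desired inequality $4\Psi^2\le s$ becomes
$$\big(1-\theta+(1+\theta)l\big)^2\le e^{2l}-\theta.$$
For fixed $l\ge0$, the left side is convex in $\theta$ and the right side is affine. It suffices to check the endpoints. At $\theta=0$ the inequality is $(1+l)^2\le e^{2l}$. At $\theta=1$ it follows from
$$e^{2l}-1-4l^2\ge2l\big(1-l+\tfrac23l^2\big)\ge0.\qquad\square$$

### 5.2. The smallest node visited

For the rest of this section, $M$ is a balanced matrix with positive off-diagonal entries, and $d_q=\sum_iM_{iq}$. The *forward walk* moves from $i$ to $q$ with probability $M_{iq}/d_i$. The *backward walk* moves from $q$ to $i$ with probability $M_{iq}/d_q$. Both are irreducible Markov chains on $\mathcal V$.

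Give a path $(q_0,\dots,q_m)$, $m\ge1$, the weight
$$\frac{M_{q_0q_1}\cdots M_{q_{m-1}q_m}}{d_{q_1}\cdots d_{q_{m-1}}}.$$
For $B\subseteq\mathcal V$ and $i,q\in B$, let $M^B_{iq}$ be the total weight of the paths from $i$ to $q$ with no interior node in $B$. Then $M^B_{iq}/d_i$ is the probability that the forward walk from $i$ next visits $B$ at $q$. Likewise, $M^B_{iq}/d_q$ is the probability that the backward walk from $q$ next visits $B$ at $i$. Clearly $M^B_{iq}\ge M_{iq}$, and enlarging $B$ cannot increase $M^B_{iq}$.

For $1\le j,q\le n$, let $v^j_q$ be the probability that $j$ is the smallest node visited by the backward walk from $q$ before it reaches $*$. The starting node counts as visited. Set $v^j_*=0$. Then $\sum_jv^j_q=1$ for $q\ne *$, and
$$v^j_q=0\quad(q<j),\qquad \sum_{i\in\mathcal V}M_{iq}(v^j_q-v^j_i)=0\quad(q>j).\tag{5.1}$$
Define
$$p_j=\sum_qM_{q*}v^j_q,\qquad P_j=p_1+\dots+p_j,\qquad P_0=0.\tag{5.2}$$
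An *excursion* is a path from $*$ to $*$ with no interior visit to $*$. The number $p_j$ is the total weight of the excursions whose smallest node is $j$. In particular, $P_n=d_*$.

### 5.3. Comparing the two ends of an edge

Fix nodes $1\le y<\tilde y\le n$ and a number $\gamma>0$ with $M_{y\tilde y}\ge\gamma$ and $M_{\tilde yy}\ge\gamma$. Put
$$g_j=v^j_y,\qquad h_j=v^j_{\tilde y},\qquad e_j=(g_j-h_j)_+ .$$
Then $\sum_je_j$ is the total variation distance between the probability vectors $g$ and $h$. For $q\in\{y,\tilde y\}$, let $I_q=M^{\{*,y,\tilde y\}}_{*q}$. The sum $I=I_y+I_{\tilde y}$ is the weight of the excursions that meet $\{y,\tilde y\}$, so $0<I\le d_*$.

For $j\le y$ we use the notation
$$K_j=\{*,1,\dots,j-1\},\qquad B_j=K_j\cup\{y,\tilde y\},$$
$$m_j=M^{B_j}_{y\tilde y}\ge\gamma,\qquad m_j'=\sum_{i\in K_j}M^{B_j}_{i\tilde y},\qquad r_j=\frac{m_j}{m_j+m_j'}.$$
The number $r_j$ is the probability that the backward walk from $\tilde y$ reaches $y$ before $K_j$. On this event it has visited no node below $j$, so the strong Markov property gives
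$$h_j\ge r_jg_j,\qquad\text{and hence}\qquad e_j\le(1-r_j)g_j.\tag{5.3}$$

**Lemma 5.2.** *We have $\sum_je_j\le\frac12\sqrt{I/\gamma}$.*

*Proof.* We apply Lemma 5.1 with
$$U_j=\sum_{i\ge j}g_i,\qquad V_j=\sum_{i\ge j}h_i,\qquad a=I_{\tilde y}/\gamma,\qquad c=I_y/\gamma.$$
Since $D_j-D_{j+1}=g_j-h_j$, only the two monotonicity conditions need to be checked.

Let $j\le y$. Then $U_j$ and $V_j$ are the probabilities that the backward walks from $y$ and $\tilde y$ first enter $K_j$ at $*$. Conditioning on the first visit to $B_j\setminus\{\tilde y\}$ gives
$$V_j=r_jU_j+\frac{M^{B_j}_{*\tilde y}}{m_j+m_j'}=r_j\Big(U_j+\frac{M^{B_j}_{*\tilde y}}{m_j}\Big)\le r_j(U_j+a).$$
Together with (5.3), this yields
$$V_{j+1}\le V_j-r_jg_j\le V_j-\frac{V_j\,g_j}{U_j+a}=\frac{V_j}{U_j+a}\,(U_{j+1}+a).$$
This argument uses only $j\le\min\{y,\tilde y\}$. Exchanging the roles of $y$ and $\tilde y$ therefore gives $U_{j+1}/(V_{j+1}+c)\le U_j/(V_j+c)$.

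For $j>y$ we have $U_j=U_{j+1}=0$, and both conditions are immediate. □

The next lemma will let us replace $I$ by $P_{j-1}$, at the cost of a term involving $p_j$.

**Lemma 5.3.** *For every $j$, we have $\gamma e_j\le\gamma e_jP_{j-1}/I+p_j$.*

*Proof.* If $j>y$, then $e_j=0$. Let $j\le y$. For each of the nodes $y$ and $\tilde y$, consider the probability that the forward walk from it visits $\{1,\dots,j-1\}$ before $*$. Let $\ell$ be the smaller of these two probabilities, attained at the node $q$. Splitting excursions at their first visit to $\{y,\tilde y\}$ gives
$$P_{j-1}\ge I\ell.\tag{5.4}$$

Put $B=K_j\cup\{q\}$ and $\kappa=d_q-M^B_{qq}$, so that $1-\ell=M^B_{q*}/\kappa$. Consider the excursions that have smallest node $j$ up to their last visit to $q$ and then reach $*$ without visiting a node below $j$. Their total weight is $v^j_qM^B_{q*}$. Hence
$$p_j\ge(1-\ell)\,\kappa\,v^j_q.\tag{5.5}$$

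Now $\kappa/d_q$ is also the probability that the backward walk from $q$ reaches $K_j$ before returning to $q$. If $q=y$, a first move to $\tilde y$ shows that $\kappa\ge M_{\tilde yy}(1-r_j)\ge\gamma(1-r_j)$. If $q=\tilde y$, then $\kappa\ge m_j'$, and (5.3) gives
$$\kappa h_j\ge m_j'r_jg_j=m_j(1-r_j)g_j.$$
In both cases $\kappa v^j_q\ge\gamma(1-r_j)g_j\ge\gamma e_j$.

Thus $(1-\ell)\gamma e_j\le p_j$ by (5.5), while $\ell\gamma e_j\le\gamma e_jP_{j-1}/I$ by (5.4). Adding these inequalities proves the lemma. □

**Lemma 5.4.** *There is a probability vector $\pi$ such that, for every $j$,*
$$4\gamma e_j^2\le d_*\pi_j^2\qquad\text{and}\qquad4\gamma e_j^2\le P_{j-1}\pi_j^2+4p_j\pi_j.\tag{5.6}$$
*This also holds when $\gamma=0$.*

*Proof.* Let $E=\sum_je_j\le1$. If $\gamma E=0$, any $\pi$ will do. Otherwise take $\pi_j=e_j/E$. Then $e_j\le\pi_j$, and Lemma 5.2 gives $4\gamma e_j^2\le I\pi_j^2$. The first inequality follows from $I\le d_*$. The second follows on multiplying the inequality of Lemma 5.3 by $4e_j$. □

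## 6. A lower bound for all fixed-step schemes

### 6.1. The main result

**Theorem 6.1.** *Let $\beta_1,\dots,\beta_N>0$, let $S$ and $\Delta$ be given by (1.5), and let $0<\tau<2/(S+\Delta)^2$. For every fixed-step scheme with these step sizes and $n$ multipliers, there is a problem (1.1), with at most $n+1$ variables and constraints and a unique saddle point, on which the run from $\lambda^0=0$ is accepted and*
$$\xi(\mu^q)>\tau\|\lambda^0-\lambda^*\|^2\qquad\text{for all }q=1,\dots,n.$$
*Consequently, (1.6) holds.*

*Proof.* By Lemma 4.1, it suffices to show that (4.2) has a solution. Suppose it has none, and take $M^0$ and $\gamma_k$ from Lemma 4.3. We show that $X:=\sqrt{2/\tau}$ satisfies $X\le S+\Delta$, contrary to the choice of $\tau$.

Let $0<\varepsilon\le1$. Form $M$ from $M^0$ by adding $\varepsilon$ to every off-diagonal entry and then, for each $k$, adding $\gamma_k$ to the entries $(y_k,\tilde y_k)$ and $(\tilde y_k,y_k)$. The matrix $M$ is balanced, its off-diagonal entries are positive, and $d_*\ge1$. We use the notation of Section 5 for this matrix.

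Since $z_{y_k}-z_{\tilde y_k}=\beta_ku_{y_k}$, the two entries added for the $k$th test contribute $\beta_k\gamma_ku_{y_k}(u_{y_k}-u_{\tilde y_k})$ to $\sum M_{iq}u_i(z_i-z_q)$. Hence (4.3) gives
$$\sum_{i,q}M_{iq}u_i(z_i-z_q)\le\tau z_*^2+\sum_k\beta_k\gamma_k\big(\tfrac32u_{y_k}^2-2u_{y_k}u_{\tilde y_k}\big)+\varepsilon\sum_{i,q}u_i(z_i-z_q).\tag{6.1}$$
By balance, the left side equals
$$\sum_{q\in\mathcal V}z_q\sum_{i\in\mathcal V}M_{iq}(u_q-u_i).$$

Substitute $u=v^j$. For $q\le j$ we have $z_q=0$, by (4.1) and the first part of (5.1). For $q>j$ the inner sum vanishes, by the second part of (5.1). Only the term $q=*$ remains, and it equals $-z_*p_j$. In particular, the left side of (6.1) no longer depends on $W$.

On the right side we use
$$\tfrac32g^2-2gh\le2(g-h)_+^2\qquad(g,h\ge0).$$
For $h\ge g$ the left side is nonpositive, and for $h<g$ the difference of the two sides is $\frac12(g-2h)^2$. Taking $z_*=-p_j/(2\tau)$ in (6.1), we obtain
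$$p_j^2\le2\tau\sum_k\beta_k\cdot4\gamma_k\big(v^j_{y_k}-v^j_{\tilde y_k}\big)_+^2+C\varepsilon.\tag{6.2}$$
Here $C$ is independent of $\varepsilon$ and $j$, because $0\le v^j_q\le1$ and $p_j\le d_*\le n+\sum_qM^0_{*q}$.

For each $k$, Lemma 5.4 applied to $(y_k,\tilde y_k,\gamma_k)$ provides a probability vector $(\pi_{kj})_j$. Define
$$w_j=\frac2X\sum_k\sqrt{\beta_k}\,\pi_{kj},\qquad\eta=\frac{8\sqrt{\beta_{\max}}}X.$$
Since $2\tau=4/X^2$, these quantities satisfy
$$\sum_jw_j=\frac{2S}X,\qquad 2\tau\sum_k\beta_k\pi_{kj}^2\le w_j^2,\qquad 8\tau\sum_k\beta_k\pi_{kj}\le\eta w_j.\tag{6.3}$$

Inserting the first inequality of (5.6) into (6.2) gives $p_j\le\sqrt{d_*}\,w_j+\sqrt{C\varepsilon}$. Sum over $j$ and divide by $d_*\ge1$ to get $1\le2S/X+n\sqrt{C\varepsilon}$. Letting $\varepsilon\to0$, we find
$$X\le2S.\tag{6.4}$$

Inserting the second inequality of (5.6) instead gives $p_j^2\le P_{j-1}w_j^2+C\varepsilon+\eta w_jp_j$. Therefore
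$$p_j\le w_j\big(\sqrt{P_{j-1}}+\eta\big)+\sqrt{C\varepsilon}.$$
Since $P_n\ge1$ and $1/(\sqrt t+\eta)$ is decreasing, it follows that
$$2-2\eta\ln\Big(1+\frac1\eta\Big)=\int_0^1\frac{dt}{\sqrt t+\eta}\le\sum_j\frac{p_j}{\sqrt{P_{j-1}}+\eta}\le\frac{2S}X+\frac{n\sqrt{C\varepsilon}}\eta.$$
Let $\varepsilon\to0$, multiply by $X/2$, and use (6.4):
$$X\le S+8\sqrt{\beta_{\max}}\ln\Big(1+\frac X{8\sqrt{\beta_{\max}}}\Big)\le S+8\sqrt{\beta_{\max}}\ln\Big(1+\frac S{4\sqrt{\beta_{\max}}}\Big).$$
Together with (6.4), this gives $X\le S+\Delta$, the required contradiction.

The lower bound in (1.6) follows, and the upper bound is Theorem 3.1. □

### 6.2. Constant step sizes and the sufficient decrease test

For constant step sizes, the two bounds determine the leading constant and the order of the next term.

**Corollary 6.1.** *If $\beta_1=\dots=\beta_N=\beta$, then*
$$\frac2{\beta\big(N+8\ln(1+N/4)\big)^2}\le\tau^*\le\frac2{\beta\big(N+\frac14\ln N\big)^2}.$$
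*In particular, $\beta N^2\tau^*\to2$, so the constant in (1.4) is asymptotically optimal among fixed-step schemes.*

*Proof.* The lower bound is Theorem 6.1. For the upper bound, put $t_k=\sqrt{T_k/\beta}$ in Algorithm 1. Then $t_k-t_{k-1}=t_k/(t_k+t_{k-1})\in[\frac12,1]$, so $t_k\le k$ and
$$2(t_k-t_{k-1})=1+\frac{t_k-t_{k-1}}{t_k+t_{k-1}}\ge1+\frac1{4k}.$$
Thus $2t_N\ge N+\frac14\ln N$, and Theorem 3.1 applies. □

**Corollary 6.2.** *Theorem 6.1 and Corollary 6.1 remain true when acceptance is defined by the sufficient decrease test (2.1).*

*Proof.* The runs in Theorem 6.1 satisfy (2.1) by Lemma 2.1, and Theorem 3.1 requires only (2.1). □

The hard functions $F=-G$ are convex with Lipschitz continuous gradients. Corollary 6.2 therefore also applies to unconstrained smooth convex minimization: no fixed-step scheme certified only by (2.1) recovers the factor of two gained by the optimized gradient method.

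*Remark* 6.1. Consider a backtracking method whose coefficients, trial step sizes and tested steps depend only on the history of acceptances and rejections. Along the history in which its first $N$ trials are all accepted, it is a fixed-step scheme. Theorem 6.1 gives a problem on which this history occurs and the lower bound holds.

*Remark* 6.2. The lower bound carries over to the inequality constraints allowed in [12]. In Lemma 4.1, replace $f(x)$ by $f(x)+(\lambda^0)^\top x$, impose $-x\le0$, and start from a $\lambda^0$ with large positive entries. The whole run and the optimal multiplier are translated by $\lambda^0$. They then lie in the positive orthant, so projections onto it have no effect.

*Remark* 6.3. The theorem concerns guarantees expressed through the accepted step sizes. The modulus $\sigma$ of the hard problem depends on the scheme and may be very small. There is thus no conflict with better constants stated in terms of a global Lipschitz constant.

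*Remark* 6.4. A bound independent of $n$ requires some restriction on how the tested steps are chosen. A method could run Algorithm 1 for $m$ steps of size $\beta$ and afterwards designate one step as tested, choosing a step that violates (1.3) if there is one. Acceptance of this single step would guarantee a residual of at most $2R^2/(\beta m^2)$.

## 7. Conclusions and future work

For fixed-step schemes in unrestricted dimension, the guarantee obtainable from steps accepted by (1.3) is governed by $\sum_k\sqrt{\beta_k}$. The best guarantee is determined within a factor of four for every step size sequence, and asymptotically exactly when no single step dominates the sum. With constant step sizes, different extrapolation, longer memory and extra subproblem solves can together save only $O(\log N)$ accepted steps over the bound of Tao and Yuan.

Two questions are not settled here. One is the exact value of $\tau^*$ for each $N\ge2$. The other is whether a method whose coefficients depend on the observed residuals can improve the constant 2 when it tests every step and solves only two subproblems per iteration.
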